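# The existence of a bounded solution set for extended homogeneous and conic linear complementarity problems without the $R_0$-condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a complementarity problem without the $R_0$-condition must have a bounded solution set for some right-hand side. For a real square matrix $M$, we show that there is a closed convex cone over which all solution sets of the linear complementarity problem are unbounded if and only if one of two conditions holds: there are vectors $e_1,e_2,e_3$ with $\langle e_i,Me_i\rangle=0$ and $\langle e_i,Me_j\rangle>0$ for $i\ne j$, or $M$ has rank two and $M+M^T$ has rank four. The first condition is decided by an eigenvalue and rank test. For the extended homogeneous complementarity problem we answer a question of Hu by comparing the number $n$ of unknowns with the transversal number $\tau$ of the index sets. In particular, for $n=\tau\ge2$, a Denjoy–Carleman class of data guarantees a bounded solution set exactly when the class is quasianalytic.

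**AMS subject classifications**: 90C33, 90C31, 15A63

**Key words**: extended complementarity problem, convex cone, bounded solution set, upper semi-continuity, $R_0$-condition

## 1. Introduction

The $R_0$-condition requires the problem with zero right-hand side to have only the zero solution. For the classical linear complementarity problem it makes all solution sets bounded and the solution map upper semi-continuous (see [1, 6, 10]). Oettli and Yen [12] proved that upper semi-continuity characterizes this condition, and they also considered homogeneous problems over closed convex cones. Fang and Huang [4, 5] obtained results of the same type for vertical and mixed problems. In [9], Hu treated a homogeneous version of the extended linear complementarity problem of De Schutter and De Moor [2].

When the $R_0$-condition fails, the zero right-hand side has an unbounded solution set, but one expects this behaviour to be exceptional. The converse part of [9, Theorem 1] assumes that at least one right-hand side has a bounded solution set, and Hu asks whether such a right-hand side always exists. It does for the classical linear problem and for a class of extended linear problems [9]. For smooth data, Saigal and Simon [17] proved generic discreteness, which does not imply boundedness. For polynomial data, generic finiteness results come from semi-algebraic geometry [7, 14]. For bad behaviour of quasicomplementarity problems, see the example of Oettli and Yen [13]. To our knowledge, the question has not been settled even for linear problems over general convex cones.

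In this paper we determine all matrices $M$ for which the answer is positive over every closed convex cone. Apart from one family of rank two, the only obstruction is a $3\times3$ compression of $M$ with zero diagonal and positive off-diagonal entries (Theorem 4). We decide its presence by a test involving the Hermitian matrices $e^{i\theta}M+e^{-i\theta}M^T$, $0\le\theta\le\pi/6$. The obstruction is common: it occurs whenever $M+M^T$ has a positive eigenvalue and at least three negative ones. Over a suitable cone, the solution map of such a matrix fails to be upper semi-continuous at almost every right-hand side, even with the matrix held fixed. For the extended homogeneous problem we find the regularity of the data needed for a positive answer, leaving aside only one borderline Hölder exponent (Theorem 1).

## 2. Extended and conic complementarity problems

Let $\phi_1,\dots,\phi_m$, $m\ge1$, be nonempty subsets of $\{1,\dots,p\}$ and let $\rho_1,\dots,\rho_p>0$. Denote by $\mathcal H$ the set of continuous maps $H:R^n\to R^p$ whose components $H_i$ are positively homogeneous of degree $\rho_i$. As in [9], $\Psi(H,b)$ is the solution set of

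$$EHCP(H,b)\qquad H(x)-b\in R^p_+,\qquad \prod_{i\in\phi_j}(H_i(x)-b_i)=0,\quad j=1,\dots,m.$$

Let $M\in R^{n\times n}$, and let $K\subset R^n$ be a closed convex cone with dual cone $K^*$. We write $S(K,q)$ for the solution set of

$$LCP(M,K,q)\qquad x\in K,\qquad Mx+q\in K^*,\qquad \langle x,Mx+q\rangle=0.$$

The map $S(K,\cdot)$ is upper semi-continuous at $q$ if every open set containing $S(K,q)$ contains $S(K,q')$ for all $q'$ near $q$.

**Definition 1.** *A map $H\in\mathcal H$ is totally unbounded if $\Psi(H,b)$ is unbounded for every $b\in R^p$. A pair $(M,K)$ is totally unbounded if $S(K,q)$ is unbounded for every $q\in R^n$. The empty set counts as bounded.*

**Definition 2.** *The transversal number $\tau$ is the least size of a set of indices meeting every $\phi_j$.*

A map $H\in\mathcal H$ is determined by its restriction to the unit sphere $\Sigma$. Let $1=N_0\le N_1\le\cdots$ be a logarithmically convex sequence. The Denjoy–Carleman class $\mathcal C_N$ consists of the smooth maps on $\Sigma$ whose derivatives of order $k$, in analytic charts, are locally bounded by $Ch^kk!N_k$ for some constants $C,h$. It is quasianalytic if and only if $\sum_k N_{k-1}/(kN_k)=\infty$; see [8, 16].

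For the conic problem put

$$B=\tfrac12(M+M^T),\qquad A=\tfrac12(M-M^T),\qquad [x,z]=\langle x,Mz\rangle,\qquad f(x)=[x,x].$$

A subspace is called positive (negative) if $f$ is positive (negative) definite on it.

**Definition 3.** *Vectors $e_1,e_2,e_3$ form a positive triple for $M$ if $f(e_i)=0$ and $[e_i,e_j]>0$ for all $i\ne j$.*

**Remark 1.** *A $3\times3$ matrix $(m_{ij})$ with zero diagonal has determinant $m_{12}m_{23}m_{31}+m_{21}m_{32}m_{13}$. Hence a positive triple is linearly independent. After multiplying its members by positive numbers, we may assume that $m_{ij}=[e_i,e_j]$ satisfies $m_{ij}+m_{ji}=1$ for $i\ne j$. Such a triple is called normalized.*

Put $Z=S(K,0)$. For $e,e'\in Z$ and $x\in S(K,q)$ we have

$$[e,e']\ge0,\qquad [x,e]\ge0,\qquad [e,x]+\langle q,e\rangle\ge0,\qquad f(x)+\langle q,x\rangle=0.\tag{1}$$

If $S(K,q)$ is unbounded, it contains a sequence with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to e$. Then $e\in Z$, and we call $e$ a limit direction.

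## 3. Main results

We begin with the extended problem. The positive statements below are standard dimension counts, and the negative ones show how far these counts reach.

**Theorem 1.** *Fix $n$, the sets $\phi_j$ and the degrees $\rho_i$.*

(i) *If $n>\tau$, some $H\in\mathcal H$ that is real analytic on $\Sigma$ is totally unbounded. It can be taken linear when all $\rho_i=1$.*

(ii) *Let $n=\tau$. If $\mathcal C_N$ is quasianalytic and $H|_\Sigma\in\mathcal C_N$, then $\Psi(H,b)$ is finite for almost every $b$. If $\mathcal C_N$ is not quasianalytic and $n\ge2$, some $H\in\mathcal H$ with $H|_\Sigma\in\mathcal C_N$ is totally unbounded.*

(iii) *Let $n<\tau$ and $\nu_0=(n-1)/(\tau-1)$. If $H|_\Sigma$ is Hölder continuous with exponent $\nu>\nu_0$, then $\Psi(H,b)$ is empty for almost every $b$. For each $0<\nu<\nu_0$, some $H\in\mathcal H$ that is $\nu$-Hölder on $\Sigma$ is totally unbounded.*

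**Proof.** We may assume that $J=\{1,\dots,\tau\}$ meets every $\phi_j$. For (i), take $H_i(x)=\|x\|^{\rho_i-1}x_i$ for $i\in J$ and $H_i(x)=\|x\|^{\rho_i-1}x_n$ otherwise. For large $r$, choose $z\in\Sigma$ with $z_i=b_ir^{-\rho_i}$ for $i\in J$ and $z_n\ge1/2$. Then $rz\in\Psi(H,b)$.

Every solution satisfies $H_I(x)=b_I$ for some set $I$ of $\tau$ indices. In the quasianalytic case, $H|_\Sigma$ is definable in an o-minimal expansion of the real field [16]. This structure stays o-minimal when the exponential function is added [18], and $H$ is then definable. A definable map $H_I:R^n\to R^n$ has finite fibres outside a set of dimension less than $n$ [3]. This proves the positive part of (ii).

In the Hölder case, the image under $H_I$ of a compact annulus about the origin is covered by $O(\delta^{-1-(n-1)/\nu})$ balls of radius $\delta$. It is therefore null in $R^\tau$ when $\nu>\nu_0$. This proves the positive part of (iii).

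For the negative parts, take disjoint closed balls $D_1,D_2,\dots$ in a compact part of an analytic chart of $\Sigma$. We construct maps $g_l:\Sigma\to R^\tau$, supported in $D_l$, whose images contain the unit sphere of $R^\tau$.

In case (ii), apply [8, Theorem 1.4.2] to $d_k=\min\{\delta,N_{k-1}/(kN_k)\}$, whose sum tends to zero with $\delta$. It gives a cutoff supported in $D_l$, equal to one on a smaller ball, with derivatives of order $k$ bounded by $h^k/(d_1\cdots d_k)\le C_lh^kk!N_k$. Here $h$ depends only on the dimension. Multiply the cutoff by the spherical coordinate map, with its arguments rescaled so that it maps the smaller ball onto the sphere. By Leibniz's rule, the product $g_l$ satisfies bounds of the same form, with a constant $h$ independent of $l$.

In case (iii), a smaller ball with the metric $\|x-z\|^\nu$ has Hausdorff dimension $(n-1)/\nu>\tau-1$. By [11], a compact metric space of Hausdorff dimension greater than $k$ has a Lipschitz map onto $[0,1]^k$. This gives a $\nu$-Hölder map of the smaller ball onto the unit sphere of $R^\tau$. Extend it to a $\nu$-Hölder map $g_l$ vanishing outside $D_l$.

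On $\Sigma$, put $H_i=\sum_l\varepsilon_l^{\rho_i}(g_l)_i$ for $i\in J$ and $H_i=1$ otherwise. If $\varepsilon_l\downarrow0$ fast enough, $H$ has the required regularity. Let $b_J\ne0$. Choose $r>0$ so that $(r^{-\rho_i}b_i)_{i\in J}$ is a unit vector, and let $z^l\in D_l$ be a preimage of this vector under $g_l$. Then $(r/\varepsilon_l)z^l\in\Psi(H,b)$ for all large $l$. If $b_J=0$, all large multiples of a point of $\Sigma$ outside the balls are solutions. □

**Remark 2.** *For pairwise disjoint sets $\phi_j$ we have $\tau=m$. This is the hypothesis used in the proof of [9, Theorem 3], although its statement reads $\phi_i\cap\phi_j\ne\emptyset$. Part (i), with $n=2$, $\phi_1=\{1,2\}$ and $\phi_2=\{1,3\}$, shows that the printed hypothesis does not suffice.*

We now turn to linear problems over cones. Let $V$ be a three-dimensional subspace on which $f$ has signature $(+,-,-)$. Put $D(V)=\det M_V/\det B_V$, where $M_V$ and $B_V$ are the Gram matrices of $M$ and $B$ in any basis of $V$.

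**Proposition 1.** *The form $[\cdot,\cdot]$ on $V$ is determined up to a change of basis by $D(V)$ and by whether it is symmetric. The space $V$ contains a positive triple if and only if $0<D(V)<4$.*

**Proof.** Choose a basis with $B_V=\operatorname{diag}(1,-1,-1)$. Then $\langle x,Az\rangle=\det(s,x,z)$ on $V$ for a unique vector $s$, and expansion of the determinant gives

$$D(V)=1+s_1^2-s_2^2-s_3^2=1+f(s).\tag{2}$$

By Witt's theorem, two nonzero vectors with the same value of $f$ are related by an isometry of $f$. Composing, if necessary, with a reflection that fixes one of them, we make its determinant one. This proves the first assertion.

For a normalized triple, put $a=m_{21}$, $b=m_{32}$, $c=m_{13}$. The symmetric part of its Gram matrix has signature $(+,-,-)$ and determinant $1/4$, so

$$D=4\big(abc+(1-a)(1-b)(1-c)\big).$$

As $(a,b,c)$ ranges over $(0,1)^3$, this expression ranges over $(0,4)$. Taking $a=b=1/2$ gives both symmetric and nonsymmetric matrices with $D=1$. The second assertion now follows from the first. □

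**Proposition 2.** *A matrix $M$ has a positive triple if and only if the following conditions all hold:*

(a) *$B$ has a positive eigenvalue;*

(b) *$e^{i\theta}M+e^{-i\theta}M^T$ has at least two negative eigenvalues for every $\theta\in[0,\pi/6]$;*

(c) *$\operatorname{rank}(sM+(1-s)M^T)\ge3$ for every $s\in[0,1]$.*

**Proof.** Suppose that a positive triple exists. Then $f(e_1+e_2)>0$, which gives (a), and Remark 1 gives (c). The Gram matrix $(h_{ij})$ of the Hermitian matrix in (b) has zero diagonal. Its other entries are nonzero, with arguments in $(-\pi/6,\pi/6)$. Its determinant $2\operatorname{Re}(h_{12}h_{23}h_{31})$ is thus positive and its trace is zero. This gives (b).

Conversely, suppose that (a) and (b) hold and that there is no positive triple. We show that (c) fails. Negative planes and positive lines exist. Each of these families is connected, as one sees by shrinking the components outside the negative, respectively positive, spectral subspace of $B$. The spaces $V$ of signature $(+,-,-)$ are exactly the sums of a negative plane and a positive line, so they too form a connected family. By Proposition 1, either $D(V)\ge4$ for all $V$, or $D(V)\le0$ for all $V$.

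Assume the first alternative. Let $B_\varepsilon=B+\varepsilon I$, with quadratic form $f_\varepsilon$. For a plane $\Pi=\operatorname{span}\{x,z\}$ on which $f_\varepsilon$ is negative definite, put

$$\omega_\varepsilon(\Pi)=\frac{|\langle x,Az\rangle|}{\sqrt{f_\varepsilon(x)f_\varepsilon(z)-\langle x,B_\varepsilon z\rangle^2}}.$$

Formula (2), with $\Pi$ spanned by the last two basis vectors, gives $\omega_0(\Pi)=|s_1|\ge\sqrt3$. For small $\varepsilon>0$ the domain of $\omega_\varepsilon$ is nonempty, and $\omega_\varepsilon\ge\omega_0$ there. The closure of this domain is a compact set of negative planes. With $x,z$ orthonormal, the numerator stays away from zero on it, while the denominator vanishes on its boundary. Hence $\omega_\varepsilon$ attains a minimum $\omega\ge\sqrt3$ at some plane $\Pi$.

Choose a $B_\varepsilon$-orthogonal basis $x,z$ of $\Pi$ with $f_\varepsilon(x)=f_\varepsilon(z)=-1$ and $\langle x,Az\rangle=\omega$. Let $U$ be the $B_\varepsilon$-orthogonal complement of $\Pi$. For $u,v\in U$, the value of $\omega_\varepsilon$ at $\operatorname{span}\{x+\lambda u,z+\lambda v\}$ is

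$$\omega+\lambda\big(\langle u,Az\rangle+\langle x,Av\rangle\big)+\lambda^2\Big(\langle u,Av\rangle+\frac\omega2\big(f_\varepsilon(u)+f_\varepsilon(v)\big)\Big)+O(\lambda^3).$$

The linear term vanishes, so $\Pi$ and $U$ are also orthogonal for $A$. The quadratic term is nonnegative, so $B_\varepsilon+iA/\omega$ is positive semidefinite on the complexification of $U$. Its Gram matrix on $x,z$ has eigenvalues $-2$ and $0$. It therefore has just one negative eigenvalue. Letting $\varepsilon\to0$ along a subsequence, we find $\theta\in[0,\pi/6]$ such that $B+i(\tan\theta)A$ has at most one negative eigenvalue. This contradicts (b).

Thus $D(V)\le0$ for all $V$. Let $f(x)>0$. Then $(Mx)^\perp$ contains no negative plane $\Pi$, for otherwise the Gram matrix of $M$ on $\Pi+Rx$ would be block triangular with positive determinant. This has three consequences.

- $B$ has exactly two negative eigenvalues, since a negative three-dimensional space meets $(Mx)^\perp$ in dimension at least two.
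- $Mx\in\operatorname{range}B$. Otherwise a negative plane could be moved into $(Mx)^\perp$ along a vector of $\ker B$.
- $\langle Mx,B^+Mx\rangle\le0$, where $B^+$ is the Moore–Penrose inverse. Indeed, the $B$-orthogonal complement of a positive line contains a negative plane.

The vectors with $f(x)>0$ span $R^n$, so $\operatorname{range}A\subset\operatorname{range}B$. With $g(x)=\langle Ax,B^+Ax\rangle$ we obtain

$$\langle(B+\lambda A)x,\,B^+(B+\lambda A)x\rangle=f(x)+\lambda^2g(x).$$

We have shown that $f+g\le0$ on $\{f>0\}$, and hence on its closure $\{f\ge0\}$. The S-lemma [15] states that a quadratic form which is nonpositive on $\{f\ge0\}$ is bounded above by $-\mu f$ for some $\mu\ge0$, provided that $f$ takes a positive value. So $f+\lambda^2g\le0$ everywhere for $\lambda=(1+\mu)^{-1/2}\in(0,1]$.

On $\operatorname{range}B$, the form of $B^+$ is nondegenerate with two negative eigenvalues, and it is nonpositive on $\operatorname{range}(B+\lambda A)$. Hence $\operatorname{rank}(B+\lambda A)\le2$, and (c) fails for $s=(1+\lambda)/2$. □

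The next proposition constructs cones. Let $e_1,\dots,e_r$, $r\ge2$, satisfy $f(e_i)=0$ and $[e_i,e_j]>0$ for $i\ne j$. Below, $c,c'$ denote positive constants and $\sigma\downarrow0$. A *curve at $e_i$* is a function $u(\sigma)=e_i+O(\sigma)$ with $[u(\sigma),e_i]\ge c\sigma^4$. We say that it *captures* $q$ if, for all small $\sigma$, we have $f(u)\ne0$ and

$$t=-\frac{\langle q,u\rangle}{f(u)},\quad y=tMu+q\qquad\text{satisfy}\qquad \frac c\sigma\le t\le\frac{c'}{\sigma^2},\quad \langle y,e_i\rangle\ge c\sigma.\tag{3}$$

The constants in (3) may depend on $q$. Note that $\langle y,u\rangle=0$.

**Proposition 3.** *Let finitely many curves at the vectors $e_i$ be given. Let $C$ be a compact set with $[z,e_i]>0$ for all $z\in C$ and all $i$. Then there is a pointed closed convex cone $K$, generated by $C$ and a sequence of points of the curves, with the following property. For every $q$ captured by one of the curves, $S(K,q)$ contains an unbounded sequence on which $f\ne0$.*

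**Proof.** Let $\sigma_1$ be small and $\sigma_{l+1}=\sigma_l^5$. Run through the curves cyclically, and let $u^l$ be the value of the current curve at $\sigma_l$. Let $K$ be the closed convex conic hull of $C$ and the $u^l$. We have $[u^j,e_i]\ge c\sigma_j^4$ if $u^j$ comes from a curve at $e_i$, and $[z,e_i]\ge c$ for all other generators $z$. The generators form a bounded set on which $\sum_i[z,e_i]\ge c$, so $K$ is pointed.

Let a curve at $e_i$ capture $q$. Let $l$ be a large index belonging to this curve, and define $t_l,y^l$ by (3). If $j>l$ and $u^j$ comes from a curve at $e_i$, then

$$\langle y^l,u^j\rangle\ge\langle y^l,e_i\rangle-\|y^l\|\,\|u^j-e_i\|\ge c\sigma_l-O(\sigma_l^3)>0.$$

For every other generator $z\ne u^l$, since $1/t_l=O(\sigma_l)$,

$$\langle y^l,z\rangle=t_l\big([z,e_i]+O(\sigma_l)\big)\ge t_l\big(c\sigma_{l-1}^4-O(\sigma_{l-1}^5)\big)>0.$$

Both estimates are uniform over the generators. Thus $y^l\in K^*$ and $t_lu^l\in S(K,q)$. □

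**Theorem 2.** (i) *If $M$ has a positive triple, there is a pointed closed convex cone $K$ with nonempty interior such that $(M,K)$ is totally unbounded. Moreover, $S(K,\cdot)$ is not upper semi-continuous at any point outside a subspace of codimension three.*

(ii) *If $\operatorname{rank}M=2$ and $\operatorname{rank}B=4$, then $(M,K)$ is totally unbounded for some pointed closed convex cone $K$.*

**Proof.** (i) Let $e_1,e_2,e_3$ be a normalized triple with span $V$, and let $\Delta=\det(m_{ij})>0$. Put

$$d=m_{31}e_2-m_{21}e_3,\qquad \gamma=m_{31}-m_{21},\qquad \delta=m_{21}m_{31},\qquad p_1=\gamma d+\delta e_1.$$

Direct computation gives $[d,e_1]=0$, $[e_1,d]=\gamma$, $f(d)=-\delta$ and

$$[p_1,e_1]=0,\qquad [p_1,e_2]=m_{21}\Delta,\qquad [p_1,e_3]=m_{31}\Delta.\tag{4}$$

We give two curves at $e_1$ which together capture every $q$ with $\langle q,e_1\rangle\langle q,p_1\rangle>0$.

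If $\gamma\ne0$, take $u=e_1+sd+\sigma^3e_2$ with $s=\pm\sigma$. Then $f(u)=\gamma s+O(\sigma^2)$. Use the sign for which $\gamma s\langle q,e_1\rangle<0$. Then $t>0$ and $ts\to-\langle q,e_1\rangle/\gamma$, whence

$$\langle y,d\rangle=t\big(-\delta s+O(\sigma^3)\big)+\langle q,d\rangle\to\langle q,p_1\rangle/\gamma.$$

Since $\langle y,u\rangle=0$, we get $\langle y,e_1\rangle=-s\langle y,d\rangle+O(\sigma^2)\ge c\sigma$.

If $\gamma=0$, take $u=e_1+\sigma d+\kappa\delta\sigma^2e_2$, once with $\kappa=1/2$ and once with a fixed $\kappa\in(1,1/m_{21})$. Then $f(u)=(\kappa-1)\delta\sigma^2+O(\sigma^3)$. Use the value of $\kappa$ for which $\ell=\langle q,e_1\rangle/(1-\kappa)$ is positive. Then $t\delta\sigma^2\to\ell$ and

$$\langle y,e_1\rangle=t\kappa\delta\sigma^2m_{12}+\langle q,e_1\rangle\to\ell(1-\kappa m_{21})>0.$$

So (3) holds in both cases.

Define $p_2,p_3$ and curves at $e_2,e_3$ by permuting the indices. Apply Proposition 3, with $C$ a small closed ball of $R^n$ about $e_1+e_2+e_3$. Suppose that $q$ is not captured. Then, for each $i$, it is orthogonal to some point $v_i$ of the segment from $e_i$ to $p_i$. By (4), the matrix $([v_i,e_j])$ has zero diagonal and positive off-diagonal entries. So $v_1,v_2,v_3$ is a basis of $V$, and $q\perp V$. All the curves lie in $V$, and $e_1\in K$. Hence $te_1\in S(K,q)$ for all large $t$. This proves total unboundedness.

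If $q\notin V^\perp$, there are $x^k\in S(K,q)$ with $\|x^k\|\to\infty$ and $f(x^k)\ne0$. The points $(1+1/k)x^k$ belong to $S(K,(1+1/k)q)$, but by (1) they do not belong to $S(K,q)$. They form a closed set, whose complement is an open set containing $S(K,q)$. So upper semi-continuity fails at $q$.

(ii) Write $[x,x']=a_1b_1'+a_2b_2'$, where $a_i,b_i$ are linear forms in $x$ and primes denote their values at $x'$. Since $\operatorname{rank}B=4$, the four forms are independent. Use $(a_1,a_2,b_1,b_2)$ as coordinates on a subspace $V$, and write $\langle q,x\rangle=r_1a_1+r_2a_2+w_1b_1+w_2b_2$ there.

Let $e_1=(1,0,0,1)$ and $e_2=(0,1,1,0)$. At $e_1$ take the four curves

$$u=(1,\sigma^4,s',1+s),\qquad s=\pm\sigma,\quad s'=\pm\sigma^2.$$

Here $f(u)=s'+O(\sigma^4)$ and $\langle q,u\rangle=\langle q,e_1\rangle+w_2s+O(\sigma^2)$. If $w_2\ne0$, choose $s$ with $w_2s<0$, and then $s'$ so that $t>0$. The bounds on $t$ in (3) hold, and

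$$\langle y,e_1\rangle=-\langle y,u-e_1\rangle=-w_2s+O(\sigma^2).$$

So $q$ is captured. Exchanging the indices $1$ and $2$ gives curves at $e_2$ that capture every $q$ with $w_1\ne0$.

Apply Proposition 3, with $C$ a small closed ball of $V$ about $(1,1,0,0)$. If $w_1=w_2=0$, then $x=(t,t,-r_1,-r_2)$ lies in $K$ for large $t$, and $Mx+q\perp V$. These points are solutions as well. □

We next show that there are no other examples.

**Theorem 3.** *Suppose that $M$ has no positive triple and that $(\operatorname{rank}M,\operatorname{rank}B)\ne(2,4)$. Then for every closed convex cone $K$ there is $q\in R^n$ such that $S(K,q)$ is bounded.*

**Proof.** Suppose that $(M,K)$ is totally unbounded. Then $Z\ne\{0\}$, and

$$e\in K,\quad -M^Te\in K^*\quad\Longrightarrow\quad e=0.\tag{5}$$

Indeed, any $x\in S(K,-e)$ gives $0\le\langle e,Mx-e\rangle\le-\|e\|^2$. In particular, $Be\ne0$ for every nonzero $e\in Z$. As $f(e)=0$, the matrix $B$ is indefinite.

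By Proposition 2, condition (b) or (c) fails. If (b) holds, then $\operatorname{rank}B\ge3$, so (c) fails at some $s\ne1/2$. Write $L=\alpha M+\beta M^T$ with $\alpha+\beta=1$. One of the following cases occurs:

(I) $\alpha=\bar\beta=e^{i\theta}/(2\cos\theta)$ with $0\le\theta\le\pi/6$, and the Hermitian matrix $L$ has at most one negative eigenvalue;

(II) $\alpha,\beta$ are positive and distinct, and $\operatorname{rank}L\le2$;

(III) $\operatorname{rank}M=2$, and the nonzero eigenvalues of $B$ have signs $(+,-,-)$.

Steps 1 and 2 treat (I) and (II) together. We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. In both cases $\langle x,Lx\rangle=f(x)$ for real $x$, and

$$\alpha^2\beta+\alpha\beta^2=\alpha\beta>0,\qquad \alpha^3+\beta^3=1-3\alpha\beta\ge0.\tag{6}$$

*Step 1: $[e,e']=0$ for all $e,e'\in Z$.* Otherwise, by (1), there are $e_1,e_2\in Z$ for which $m_{12}=[e_1,e_2]$ and $m_{21}=[e_2,e_1]$ are nonnegative and not both zero. Put $l_{ij}=\langle e_i,Le_j\rangle=\alpha m_{ij}+\beta m_{ji}$. Then $l_{12}l_{21}>0$ and $l_{12}+l_{21}>0$. Consider

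$$F(x)=l_{12}\big(\langle x,Le_1\rangle+\beta\big)\big(\langle e_2,Lx\rangle-\alpha\big)+l_{21}\big(\langle e_1,Lx\rangle+\alpha\big)\big(\langle x,Le_2\rangle-\beta\big).$$

Exchanging $\alpha$ and $\beta$ exchanges the two summands, so $F$ is real. Define a quadratic form $F_0$ and a vector $q$ by

$$F(x)=F_0(x)+l_{12}l_{21}\langle q,x\rangle-\alpha\beta(l_{12}+l_{21}).$$

Evaluation of the linear part gives $\langle q,e_1\rangle=1$ and $\langle q,e_2\rangle=-1$.

The Gram matrix of $L$ on $e_1,e_2,x$ has determinant $F_0(x)-l_{12}l_{21}f(x)$. In case (II) this is zero. In case (I) it is nonpositive, because the Gram matrix has exactly one negative eigenvalue. Hence, by (1), $F(x)<0$ for $x\in S(K,q)$.

On the other hand, for such $x$ the numbers $u_i=[x,e_i]$ and $v_i=[e_i,x]+\langle q,e_i\rangle$ are nonnegative. The first summand of $F(x)$ equals

$$(\alpha m_{12}+\beta m_{21})(\alpha u_1+\beta v_1)(\beta u_2+\alpha v_2).$$

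After adding the second summand and expanding, we obtain nonnegative monomials with the coefficients in (6). So $F(x)\ge0$. Thus $S(K,q)$ is empty, a contradiction.

*Step 2: cases (I) and (II) are impossible.* By Step 1, $Z$ is a convex cone. Fix a nonzero $e_1\in Z$. Both $Le_1$ and $L^Te_1$ are nonzero: in case (I) their real part is $Be_1$, and in case (II) this follows from (5). There are linear forms $X,Y$ with $X(e_1)=Y(e_1)=1$ such that, for real $x,z$,

$$\langle x,Lz\rangle=X(x)\langle e_1,Lz\rangle+\langle x,Le_1\rangle Y(z)+P(x,z),\tag{7}$$

where $P$ is a positive semidefinite Hermitian form.

In case (II), factor $\langle x,Lz\rangle=X_1(x)Y_1(z)+X_2(x)Y_2(z)$. A change to suitable dual bases gives $(X_1,X_2)(e_1)=(1,0)$ and $(Y_1,Y_2)(e_1)=(0,1)$. This is (7) with $X=X_1$, $Y=Y_2$ and $P=0$.

In case (I), choose a complex vector $w$ with $e_1^*Lw=1$ and $w^*Lw=0$, taking $w$ real if $\alpha=\beta$. The Hermitian form of $L$ is indefinite on $\operatorname{span}\{e_1,w\}$, hence positive semidefinite on its orthogonal complement. This gives (7) with $X(x)=x^*Lw$ and $Y=\bar X$.

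Define a real vector $q$ by

$$\langle q,x\rangle=\alpha X(x)+\beta Y(x)-2\langle Be_1,x\rangle.$$

Then $\langle q,e_1\rangle=1$. For $x\in S(K,q)$, the numbers $u=[x,e_1]$ and $v=[e_1,x]+1$ are nonnegative. By (7) and (1),

$$\begin{aligned}
&u\big(\beta X(x)+\alpha Y(x)-1\big)+v\big(\alpha X(x)+\beta Y(x)-1\big)\\
&\qquad=(X(x)-1)\big(\langle e_1,Lx\rangle+\alpha\big)+(Y(x)-1)\big(\langle x,Le_1\rangle+\beta\big)\\
&\qquad=f(x)+\langle q,x\rangle-P(x,x)-1\le-1.
\end{aligned}\tag{8}$$

Let $e$ be a limit direction of $S(K,q)$. It is not a negative multiple of $e_1$, since (1) would then give $u=v=0$. Put $\xi=X(e)$ and $\eta=Y(e)$. To contradict (8), it suffices to prove

$$\alpha\xi+\beta\eta>0,\qquad \beta\xi+\alpha\eta>0.\tag{9}$$

Step 1 and (7) give $P(e,e)=0$, and therefore $L^Te=\xi L^Te_1$ and $Le=\eta Le_1$.

If $\alpha=\beta$, then $\xi=\eta$ and $B(e-\xi e_1)=0$. For $\xi\le0$, the vector $e-\xi e_1$ would be a nonzero element of $Z\cap\ker B$. So (9) holds.

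If $\alpha\ne\beta$, introduce the real numbers

$$g=\frac{\xi-\eta}{\alpha-\beta},\qquad k=\frac{\alpha^2\xi-\beta^2\eta}{\alpha-\beta},\qquad k'=\frac{\alpha^2\eta-\beta^2\xi}{\alpha-\beta}.$$

Solving the two vector equations gives

$$M^Te=\alpha\beta g\,Me_1+kM^Te_1,\qquad Me=k'Me_1-\alpha\beta g\,M^Te_1.$$

We also have

$$\alpha\xi+\beta\eta=k-\alpha\beta g=k'+(1-3\alpha\beta)g,$$
$$\beta\xi+\alpha\eta=k-(1-3\alpha\beta)g=k'+\alpha\beta g.$$

If $g\le0$, then $k>0$, since otherwise $e-ke_1$ violates (5). If $g>0$, then $k'>0$, since otherwise $e_1$ violates (5). In either case (6) gives (9).

*Step 3: case (III) is impossible.* The four linear forms in a rank-two factorization of $[\cdot,\cdot]$ now span a space of dimension three. On a complement $V$ of their common kernel, $D(V)=0$. By Proposition 1 there are independent linear forms $a,b,c$ on $R^n$ with

$$[x,x']=ab'-cc'.$$

Let $0\ne e\in Z$. If $a(e)=0$, then $c(e)=0$ and $M^Te=0$, contrary to (5). Thus $(a,b,c)(e)=a(e)(1,s^2,s)$ for some $s$. For two such vectors,

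$$0\le[e,e'][e',e]=-a(e)^2a(e')^2\,ss'(s-s')^2.$$

So $s$ takes at most three values on $Z\setminus\{0\}$.

Let $G$ be the closure of the planar convex cone $(b,c)(K)$. Its boundary lies in at most two rays. Choose $r>0$ larger than all values of $s^2$ and such that neither $(r,\sqrt r)$ nor $(r,-\sqrt r)$ is on this boundary. Define $q$ by $\langle q,x\rangle=b-ra$. Every solution $x$ satisfies

$$(a+1)(b-r)=c^2-r,\qquad a'(b-r)+b'-cc'\ge0\quad\text{for all }x'\in K.\tag{10}$$

Take a sequence of solutions with limit direction $e$ and parameter $s$. By (1), the numbers $u=as^2-cs$ and $v=b-sc+s^2-r$ are zero or have the sign of $a(e)$. If $s\ne0$, the equation in (10) reads

$$(a+1)v+(c/s-1)u+r-s^2=0.$$

Far along the sequence, $a+1$ and $c/s-1$ have the sign of $a(e)$. The left side is then positive, a contradiction.

If $s=0$, then along the sequence $|a|\to\infty$ and $c=o(|a|)$. Eventually $c^2-r=(a+1)v\ge0$, and $b-r=o(|c|)$. Pass to a subsequence on which $c^2\ge r$ and $c$ has constant sign. The inequality in (10), with $x'$ a fixed member of this subsequence, shows that $c$ is bounded. So we may assume that $c\to c_0$ and $b\to r$, where $c_0^2\ge r$.

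In the limit, (10) gives $b'-c_0c'\ge0$ on $G$. Since $(r,c_0)\in G$, we obtain $c_0^2=r$. Then $(r,c_0)$ lies on a supporting line of $G$, contrary to the choice of $r$. □

Theorems 2 and 3 and Proposition 2 give our main result.

**Theorem 4.** *For every $M\in R^{n\times n}$, the following statements are equivalent:*

(i) *there is a closed convex cone $K$ such that $S(K,q)$ is unbounded for every $q\in R^n$;*

(ii) *$M$ has a positive triple, or $\operatorname{rank}M=2$ and $\operatorname{rank}(M+M^T)=4$;*

(iii) *conditions (a)–(c) of Proposition 2 hold, or $\operatorname{rank}M=2$ and $\operatorname{rank}(M+M^T)=4$.*

In many cases the criterion depends only on the inertia of $B$.

**Theorem 5.** *Let $B$ have $n_+$ positive and $n_-$ negative eigenvalues. Statement (i) of Theorem 4 is false if $n_+=0$ or $n_-\le1$, and true if $n_+\ge1$ and $n_-\ge3$. For symmetric $M$, it holds if and only if $n_+\ge1$ and $n_-\ge2$.*

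**Proof.** Both alternatives in Theorem 4(ii) require $n_+\ge1$ and $n_-\ge2$. Let $n_+\ge1$ and $n_-\ge3$. The matrix $B$ is a positive multiple of the sum of the matrix in (b) and its complex conjugate, so (b) holds. Each matrix in (c) has a nonsingular Gram matrix on a negative three-dimensional subspace, so (c) holds. For symmetric $M$, use Proposition 1 with $D(V)=1$. □

The following examples show that inertia alone does not decide the case $n_-=2$, and that smoothness of the cone does not prevent total unboundedness.

**Example 1.** *Let*

$$M=\begin{pmatrix}1&0&0\\0&-1&\omega\\0&-\omega&-1\end{pmatrix}.$$

*Here $D(R^3)=1+\omega^2$. Hence some closed convex cone makes all solution sets unbounded if and only if $|\omega|<\sqrt3$.*

**Example 2.** *Let $M=\operatorname{diag}(1,-1,-1)$. Let $\psi$ be smooth and $2\pi$-periodic, with $\psi(\theta)=e^{-1/\theta^2}\sin(1/\theta)$ for small $\theta\ne0$. Put $r=1+\varepsilon\psi$. For small $\varepsilon>0$, the curve $u(\theta)=(1,r\cos\theta,r\sin\theta)$ is convex with positive curvature. Let $K$ be its convex conic hull.*

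*The ray through $u(0)$ lies in $S(K,0)$. For $q\ne0$ we have $|\langle q,u\rangle|\ge c\theta^2$ near zero. The function $f(u)=1-r^2$ is flat at zero and changes sign infinitely often there. By Rolle's theorem, $f(u)/\langle q,u\rangle^2$ has critical points $\theta_l\downarrow0$ at which $t_l=-\langle q,u\rangle/f(u)$ is positive, and $t_l\to\infty$.*

*The vector $t_lMu(\theta_l)+q$ is orthogonal to $u(\theta_l)$ and $u'(\theta_l)$, and its first coordinate is positive for large $l$. It therefore lies in $K^*$, and $t_lu(\theta_l)\in S(K,q)$. Thus $(M,K)$ is totally unbounded for cones whose cross-sections are arbitrarily $C^\infty$-close to that of the second-order cone.*

**Remark 3.** *Theorem 4 classifies matrices. It does not describe all totally unbounded pairs $(M,K)$. Theorem 1(iii) makes no assertion at the exponent $\nu=\nu_0$.*
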